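# Distribution-Free Stability of Optimal k-Means Clustering under Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Load profiles are clustered to analyze consumer behavior, and noise is injected into them to protect privacy. Guarantees that the clusters survive usually assume that few consumers lie near a cluster boundary. We show that optimality of the clustering can replace this assumption. Consider any dataset in $\mathbb R^T$ and any globally optimal set of $K$ centers that are at least $2r$ apart, and let $m=\min\{K-1,T\}$. Laplace noise of scale $\lambda$ moves an expected fraction at most $\sqrt{2\pi}\,m\lambda/r$ of the consumers to another cluster. If the centers are instead optimized on the noisy data, the expected squared error per consumer on the true data exceeds the optimum by at most $8m\lambda^2$, plus a sampling term that vanishes for large bounded datasets. For $T\ge2$, $\epsilon\le1$ and $m\lambda\le r$, both rates are optimal in the worst case, up to a universal constant, among all $\epsilon$-differentially private mechanisms that release the consumers' labels. We also extend the upper bounds to translation-invariant least-squares models, and show how to stabilize heuristic clusterings of large bounded datasets.**

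***Index Terms*—Differential Privacy, Clustering, Cluster Stability, Margin Condition.**

## I. Introduction

A system operator groups consumers by their load profiles in order to design tariffs and to select participants for demand response. Differential privacy (DP) [2] protects these profiles by adding noise to the meter readings.

However, a noisy profile may fall into the wrong cluster. Wang, Luo and Wu [1] ask how the probability of staying in the right cluster depends on the noise scale $\lambda$ and the cluster radius $r$. Their lower bound has the form $C_0\lambda^{-T+1}e^{-C/\lambda}$, which tends to zero, rather than one, as the noise disappears. They leave open a tight bound, as well as the treatment of other mechanisms and other analysis techniques.

A useful bound in terms of $\lambda$ and $r$ may seem impossible, because consumers could crowd the cluster boundaries. Our starting point is that the boundaries of an *optimal* k-means clustering cannot be crowded: otherwise a small translation of the centers would lower the cost. This gives a stability bound, on average over the consumers, that holds for every dataset. We prove that no private mechanism improves its worst-case order when $T\ge2$ and $\epsilon\le1$. The same idea shows that, up to sampling error, optimizing the centers on noisy data has only a second-order effect on the true cost.

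### A. Related Works

Two lines of research are relevant. One studies the stability of clustering, and the other designs private clustering algorithms.

In the first line, Ben-David and von Luxburg relate stability to the mass near the boundaries [3]. Levrard [4] and Le Gouic and Paris [5] assume margin conditions. Dutta *et al.* assume stability under additive perturbations [6]. Meilă proves that near-optimal clusterings are close under a spectral condition [7]. These hypotheses yield conclusions, such as approximate uniqueness, that fail for general data.

The closest precursors of our argument draw consequences from optimality alone. The boundaries of an optimal quantizer have zero mass [8]. Telgarsky and Vattani show that optimality under single-point moves leaves a gap that shrinks with the cluster size [9]. For smooth densities, positive semidefiniteness of Pollard's Hessian [10] limits the density on the boundaries, which is an infinitesimal form of our Corollary 1. Similar reasoning explains the Coulomb gap in physics [11]. We are not aware of earlier versions of the non-asymptotic inequality in Theorem 1, or of the tight privacy bounds that follow from it.

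In the second line, specially designed protocols release approximately optimal *centers* [12]–[15], but not the label of each consumer. Deconvolution methods cluster noisy data under smoothness and margin assumptions [16]. We analyze ordinary k-means with ordinary noise injection, including the released labels.

Section II proves the consequences of optimality. Section III gives the stability theorems and the matching lower bound. Section IV treats heuristic solutions and applications, and Section V concludes. All proofs are in the Appendix.

## II. Optimal Clustering for Behavior Analysis

We first describe the model, and then show what optimality implies before any noise is added.

### A. Overview of the Model

The dataset $X$ consists of arbitrary load profiles $x_1,\dots,x_n\in\mathbb R^T$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for the average over consumers $a=1,\dots,n$. For a nonempty closed set $C$, let $c(x)$ be a point of $C$ nearest to $x$. All such choices are taken to be measurable. The sum of squared errors (SSE) per consumer is

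$$F_X(C)=\operatorname{avg}|x_a-c(x_a)|^2 .$$

A *model class* $\mathcal C$ is a family of such sets that is closed under translation, and whose members have affine dimension at most $m$. We put $\mathrm{OPT}=\inf_{C\in\mathcal C}F_X(C)$.

For k-means, $\mathcal C$ consists of the sets with at most $K$ points, and $m=\min\{K-1,T\}$. Other examples, with $m=T$, are unions of $K$ affine subspaces and curves of bounded length.

For k-means we assume that $K\ge2$ and that there are at least $K$ distinct profiles. Optimal centers $c_1,\dots,c_K$ are then distinct, and each $c_i$ is the mean of its nonempty cluster $S_i$. Following [1], the radius of a cluster is half the distance to the nearest other center:

$$D_{ij}=|c_i-c_j|,\qquad r_i=\tfrac12\min_{j\ne i}D_{ij},\qquad r=\min_i r_i .$$

### B. Optimality versus Margin

An *assignment* $w=(w_1,\dots,w_n)$ gives each consumer a representative profile, not necessarily the nearest one. Its cost is $Q(w)=\operatorname{avg}|x_a-w_a|^2$.

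**Theorem 1.** Let $w,w'$ be assignments with values in the same set $C\in\mathcal C$, and put $\Gamma=Q(w)+Q(w')-2\,\mathrm{OPT}$. For every $u\in\mathbb R^T$,

$$\operatorname{avg}|\langle u,w_a-w'_a\rangle|\le |u|\sqrt{2\Gamma},\qquad \operatorname{avg}|w_a-w'_a|\le\sqrt{\pi m\Gamma}. \tag{1}$$

**Remark:** Although the problem is not convex, (1) acts like strong convexity in the labels. Relabeling a fraction $\delta$ of an optimal k-means clustering costs at least $4r^2\delta^2/(\pi m)$, whichever consumers are chosen.

For a profile $x$ in cluster $i$, the distance to the hyperplane bisecting $c_i$ and $c_j$ is

$$s_{ij}(x)=\frac{|x-c_j|^2-|x-c_i|^2}{2D_{ij}} .$$

**Corollary 1.** Every optimal k-means clustering satisfies the following for all $t\ge0$.

(a) At most a fraction $\pi mt/r$ of all consumers have $s_{ij}\le t$ for their own cluster $i$ and some $j\ne i$.

(b) For $i\ne j$, at most a fraction $8t/D_{ij}$ of cluster $i$ has $s_{ij}\le t$.

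A linear margin condition therefore always holds. The condition in [4] further requires a small slope, which is not automatic.

## III. Main Results

We recall the privacy mechanism and show by example why optimality matters. We then treat given centers, centers learned from noisy data, and arbitrary mechanisms.

### A. Revisit the Privacy Mechanism

Two datasets are *neighbors* if they differ in one consumer's profile, by at most $\Delta$ in the $\ell_1$ norm.

**Definition 1** ([2])**.** A mechanism $\mathscr B$ is $\epsilon$-DP if $\Pr(\mathscr B(X)\in A)\le e^\epsilon\Pr(\mathscr B(X')\in A)$ for all neighbors $X,X'$ and all measurable $A$.

The Laplace mechanism releases the dataset $Y$ with $y_a=x_a+N_a$. The coordinates of the noise are independent, with density $e^{-|s|/\lambda}/(2\lambda)$ and $\lambda=\Delta/\epsilon$. This mechanism is $\epsilon$-DP [2]. Our upper bounds allow more general noise.

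**Assumption 1.** The vectors $N_a$ are independent and have mean zero. There is a mean-zero vector $N$, with covariance at most $\sigma^2I$, such that $\mathbb E\varphi(N_a)\le\mathbb E\varphi(N)$ for every $a$ and every convex $\varphi$.

**Remark:** Any identically distributed, centered noise of finite variance qualifies. So does Laplace noise with individual scales $\lambda_a\le\lambda$, for which $\sigma^2=2\lambda^2$. Below, "Laplace noise" includes this case.

### B. Two Unstable Clusterings

Let $T=1$ and $K=2$, fix any $\lambda>0$, and let $t\to0$.

First, place equal groups at $-2,-t,t,2$. The centers $\pm(1+t/2)$ are a fixed point of Lloyd's algorithm. In the limit, at least a quarter of the consumers change cluster.

Second, place mass $0.4$ at each of $\pm1$ and mass $0.1$ at each of $\pm t$. The centers $\pm1$ are optimal for *k-median*. In the limit, at least a tenth of the consumers change cluster.

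The next theorem thus fails both for Lloyd fixed points and for k-median.

### C. Cluster Stability Characterization

As in [1], we first keep the centers of the true data and classify the noisy profiles.

**Theorem 2.** Let $C\in\mathcal C$ satisfy $F_X(C)=\mathrm{OPT}$.

(a) Under Assumption 1, for every $u\in\mathbb R^T$,

$$\mathbb E\operatorname{avg}|c(y_a)-c(x_a)|\le2\sqrt\pi\,m\sigma,\qquad \mathbb E\operatorname{avg}|\langle u,c(y_a)-c(x_a)\rangle|\le\sqrt{8m}\,\sigma|u| . \tag{2}$$

In particular, for k-means with Laplace noise,

$$\operatorname{avg}\Pr\big(c(y_a)=c(x_a)\big)\ \ge\ 1-\sqrt{2\pi}\,\frac{m\lambda}{r}. \tag{3}$$

(b) For k-means, suppose only that each $N_a$ has mean zero and covariance at most $\sigma^2I$. The expected fraction of cluster $i$ that moves to cluster $j$ is at most $4\pi\sigma/D_{ij}$. Hence the average staying probability in cluster $i$ is at least $1-2\pi(K-1)\sigma/r_i$.

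(c) For k-means, suppose instead that profiles are normalized, as in the appendix of [1]: $x_a=d_a/|d_a|$ and $y_a=(d_a+N_a)/|d_a+N_a|$, with $d_a\neq0$ and Laplace noise. Put $\bar\sigma=\sqrt2\lambda/\min_a|d_a|$. The expected fraction of cluster $i$ that moves to cluster $j$ is at most $8(2\pi\bar\sigma+T\bar\sigma^2)/D_{ij}$.

**Remark:** Bound (3) does not involve the number of consumers, the cluster sizes or the spread within clusters. Part (b) bounds every entry of the cluster interchange pattern observed in [1].

### D. Clustering the Noisy Data

An operator who sees only $Y$ must learn the centers from it. Let $Z$ be the dataset with $z_a=x_a+2N_a$, which is used only in the analysis. We measure sampling error by

$$\xi=\inf_{C\in\mathcal C}\mathbb E F_Z(C)-\mathbb E\inf_{C\in\mathcal C}F_Z(C).$$

**Theorem 3.** Let Assumption 1 hold. Let $\hat C\in\mathcal C$ minimize $F_Y$ up to an additive error $\eta\ge0$, with nearest-point map $\hat c$. Put $B=4m\sigma^2+2\eta+\xi$.

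(a) The noisy clustering is nearly optimal for the true data:

$$\mathbb E\operatorname{avg}|x_a-\hat c(y_a)|^2\le\mathrm{OPT}+B .$$

(b) Noisy and true profiles receive nearly the same representatives:

$$\mathbb E\operatorname{avg}|\hat c(y_a)-\hat c(x_a)|\le\sqrt{2\pi mB}.$$

(c) For k-means, let $c$ be the nearest-center map of any optimal solution for $X$, and let $\mathrm{OPT}_k$ be the optimal cost with $k$ centers. With $m'=\min\{2K-1,T\}$,

$$\mathbb E\operatorname{avg}|\hat c(y_a)-c(x_a)|\le\sqrt{\pi m'\big(B+2(\mathrm{OPT}_K-\mathrm{OPT}_{2K})\big)} .$$

(d) For k-means with Laplace noise and $|x_a|\le R$, put $\rho=R+\lambda\sqrt T\ln(3n)$. For a universal constant $A_0$,

$$\xi\le\xi_n:=A_0\left(\rho\lambda T\sqrt{\frac{K\ln(3n)}{n}}+\frac{\rho^2}{n}\right). \tag{4}$$

**Remark:** The usual triangle-inequality argument leaves an error proportional to $\lambda\sqrt{\mathrm{OPT}}$. Part (a) removes this first-order term as $n\to\infty$. Part (c) compares two separate runs of k-means, so some dependence on the data is unavoidable there. For equal groups at the corners of a square and $K=2$, arbitrarily weak noise can select either optimal split.

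### E. Limits of All Mechanisms

**Theorem 4.** There is a universal $\kappa>0$ with the following property. Let $K,T\ge2$, $0<\epsilon\le1$ and $\Delta,r>0$. Put $\lambda=\Delta/\epsilon$ and $m=\min\{K-1,T\}$. There is a finite distribution of nonnegative profiles with an optimal k-means solution of radius $r$ such that, for infinitely many $n$:

(a) every $\epsilon$-DP mechanism that outputs a label for each consumer mislabels an expected fraction at least $\kappa\min\{1,m\lambda/r\}$ on some dataset of size $n$ with this distribution;

(b) every $\epsilon$-DP mechanism that outputs an assignment $w$ with at most $K$ distinct values has $\mathbb EQ(w)\ge\mathrm{OPT}+\kappa\min\{m\lambda^2,r^2/m\}$ on some such dataset.

**Remark:** Together with (3), this determines the optimal worst-case instability:

$$\Theta\big(\min\{1,\ m\lambda/r\}\big).$$

Laplace noise added at each meter attains it. A trusted curator who knows the distribution and the centers can gain only a constant factor. The theorem concerns mechanisms that publish labels, and does not restrict those that publish only centers.

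## IV. Algorithmic Study and Practical Discussion

### A. Stabilizing a Heuristic Solution

Exact k-means is NP-hard, and Section III-B shows that Lloyd's algorithm can stop at an unstable solution. A random search over translations repairs this.

Let $C_0$ be any set of $K$ centers in the convex hull of $Y$, computed from $Y$ by any method. Let $P$ be the orthogonal projection onto the span of their differences. Put $\tau=\max\{1,\lceil F_Y(C_0)/\lambda^2\rceil\}$.

1. At step $j$, draw a fresh vector $V=2N+g$. Here $N$ has independent Laplace coordinates of scale $\lambda$, and $g\sim\mathcal N(0,8\lambda^2I)$ is independent of $N$.
2. Set $C_{j+1}=C_j-PV$ if this lowers $F_Y$, and $C_{j+1}=C_j$ otherwise.
3. Output $\hat C=C_J$, where $J$ is uniform on $\{0,\dots,\tau-1\}$.

**Theorem 5.** Assume Laplace noise and $|x_a|\le R$. The procedure uses $O(\tau)$ evaluations of the SSE, preserves all distances between centers, and never increases $F_Y$. Its output satisfies

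$$\mathbb E\operatorname{avg}|\hat c(y_a)-\hat c(x_a)|\le16\,m\lambda+2\xi_n/\lambda .$$

The procedure uses only $Y$, so it has no further privacy cost.

### B. Discussion about Applications

For consumers, (3) gives the privacy parameter a concrete meaning. Choosing $\epsilon\ge\sqrt{2\pi}\,m\Delta/(\delta r)$ keeps the expected mislabeled fraction at most $\delta$. If a consumer's bill is a linear function $\langle u,c\rangle$ of the assigned center, then (2) bounds the mean absolute billing error. These are averages, and an individual close to a boundary remains at risk.

For the operator, Theorem 3(c) connects stability to the elbow method. If the optimal SSE curve is nearly flat between $K$ and $2K$, and $B$ is small, then the noisy run and the true run give most consumers nearby centers. Also, once $T\ge K-1$, a finer time granularity affects (3) only through $r$ and the sensitivity $\Delta$.

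## V. Conclusion

Optimal k-means clusterings have a margin on every dataset. Under Laplace noise, their mislabeling rate is $O(m\lambda/r)$, and learning them from noisy data costs $O(m\lambda^2)$ in SSE, up to sampling error. In the range $T\ge2$, $\epsilon\le1$ and $m\lambda\le r$, no DP mechanism that releases labels improves either order in the worst case.

We have not optimized the constants or the sampling term (4). It also remains to measure how close field data come to the worst case.

## Appendix

### A. Proofs for Theorem 1 and Corollary 1

*Theorem 1.* Put $\delta_a=w_a-w'_a$. Fix $v$, and choose signs $s_a=\pm1$ with $s_a\langle v,\delta_a\rangle=|\langle v,\delta_a\rangle|$. Since $w_a,w'_a\in C$,

$$
\begin{aligned}
\operatorname{dist}(x_a+v,C)^2+\operatorname{dist}(x_a-v,C)^2
&\le|x_a+s_av-w_a|^2+|x_a-s_av-w'_a|^2\\
&=|x_a-w_a|^2+|x_a-w'_a|^2+2|v|^2-2|\langle v,\delta_a\rangle| .
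\end{aligned}
$$

The left side averages to $F_X(C-v)+F_X(C+v)\ge2\,\mathrm{OPT}$. Therefore

$$2\operatorname{avg}|\langle v,\delta_a\rangle|\le\Gamma+2|v|^2 .$$

For a unit vector $u$, let $M=\operatorname{avg}|\langle u,\delta_a\rangle|$ and take $v=Mu/2$. This gives $M^2\le2\Gamma$, which is the first inequality.

For the second, average the first over a standard Gaussian vector $u$ in the span of $C-C$. We have $\mathbb E|\langle u,\delta_a\rangle|=\sqrt{2/\pi}\,|\delta_a|$ and $\mathbb E|u|\le\sqrt m$. ∎

*Corollary 1(a).* Let $w'$ be the optimal assignment, and let $w$ move each consumer in question to a center $c_j$ with $s_{ij}\le t$. With $M=\operatorname{avg}|w_a-w_a'|$, we have $\Gamma\le2tM$. Hence (1) gives $M\le2\pi mt$. Each moved consumer has $|w_a-w'_a|\ge2r$, which proves the claim.

*Corollary 1(b).* Write $D=D_{ij}$. Let $A\subseteq S_i$ be the consumers with $s_{ij}\le t$. Suppose that they form a fraction $\alpha>0$ of $S_i$, with mean profile $\bar x$, and put $\bar s=s_{ij}(\bar x)\in[0,t]$. If $\alpha=1$, then $t\ge\bar s=D/2$ and the claim is trivial.

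Otherwise, assign $A$ to $c_j$ and replace $c_i$ by the mean of $S_i\setminus A$. Per consumer of $S_i$, the first change costs $2\alpha D\bar s$. The second saves

$$\frac{\alpha^2}{1-\alpha}|\bar x-c_i|^2\ge\frac{\alpha^2}{1-\alpha}(D/2-\bar s)^2 .$$

By optimality the saving is at most the cost. This rearranges to $\alpha(D/2+\bar s)^2\le2D\bar s$, so $\alpha\le8t/D$. ∎

### B. Proof for Theorem 2

We first record facts that are also used later. The function

$$\varphi_C(x)=|x|^2-\operatorname{dist}(x,C)^2=\sup_{c\in C}\big(2\langle c,x\rangle-|c|^2\big)$$

is convex. Let $P$ project onto the span of $C-C$. For any $c_0\in C$, we have $\varphi_C(x+v)=\varphi_C(x+Pv)+2\langle c_0,v-Pv\rangle$. Thus, for any dataset $X$ and any centered, square-integrable $U$,

$$\operatorname{avg}\big[\mathbb E\varphi_C(x_a+U)-\varphi_C(x_a)\big]=\mathbb E|PU|^2+F_X(C)-\mathbb EF_X(C-PU). \tag{5}$$

Put $\nu=\operatorname{avg}\mathbb E|N_a|^2$. Every fixed $C\in\mathcal C$ satisfies

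$$\mathbb EF_Y(C)\le F_X(C)+\nu,\qquad \mathbb EF_Z(C)\ge\mathrm{OPT}+4\nu-4m\sigma^2. \tag{6}$$

The first bound follows by assigning $y_a$ to $c(x_a)$. For the second, write

$$\mathbb EF_Z(C)=F_X(C)+4\nu-\operatorname{avg}\big[\mathbb E\varphi_C(x_a+2N_a)-\varphi_C(x_a)\big].$$

By Assumption 1, replacing $N_a$ by $N$ can only increase the last average. By (5) with $U=2N$, it is then at most $4m\sigma^2+F_X(C)-\mathrm{OPT}$.

Next, in the spirit of [17], we extrapolate from two noise levels to zero noise:

$$|x_a-w_a|^2=2|y_a-w_a|^2-|z_a-w_a|^2+2|N_a|^2 .$$

For any set $C$, even a random one, the assignment $w_a=c(y_a)$ therefore satisfies

$$Q(w)\le2F_Y(C)-F_Z(C)+2\operatorname{avg}|N_a|^2 . \tag{7}$$

*Part (a).* By (6) and (7), $\mathbb EQ(w)\le\mathrm{OPT}+4m\sigma^2$. Theorem 1 with $w'_a=c(x_a)$, followed by Jensen's inequality, gives (2). A change of cluster moves the center by at least $2r$, which gives (3).

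*Part (b).* Let $G\ge0$ be nonincreasing on $[0,\infty)$. Applying Corollary 1(b) to its level sets gives

$$\frac1{|S_i|}\sum_{a\in S_i}G\big(s_{ij}(x_a)\big)\le\frac8{D_{ij}}\int_0^\infty G(s)\,ds . \tag{8}$$

Put $u=(c_j-c_i)/D_{ij}$. A move from $i$ to $j$ requires $\langle N_a,u\rangle\ge s_{ij}(x_a)$. By Cantelli's inequality, its probability is at most $G(s_{ij}(x_a))$ with $G(s)=\sigma^2/(\sigma^2+s^2)$. The integral of $G$ is $\pi\sigma/2$.

*Part (c).* Put $U=N_a/|d_a|$ and $b=\langle c_i+c_j,u\rangle/2$. The centers are means of unit vectors, so $|b|\le1$. A move requires $\langle x_a+U,u\rangle\ge b|x_a+U|$. Since

$$0\le|x_a+U|-1-\langle x_a,U\rangle\le|U|^2/2,$$

it requires $s:=s_{ij}(x_a)\le\langle U,u-bx_a\rangle+|U|^2/2$. One of these two terms is then at least $s/2$, and the first has variance at most $4\bar\sigma^2$. The probability of a move is therefore at most

$$G(s)=\frac{16\bar\sigma^2}{16\bar\sigma^2+s^2}+\Pr\big(|N|^2\ge s\min_a|d_a|^2\big),$$

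where $N$ is Laplace noise of scale $\lambda$. The integral of $G$ is $2\pi\bar\sigma+T\bar\sigma^2$, and (8) applies. ∎

### C. Proof for Theorem 3

*Part (a).* By (6) and the definition of $\xi$,

$$\mathbb EF_Y(\hat C)\le\mathrm{OPT}+\nu+\eta,\qquad \mathbb EF_Z(\hat C)\ge\mathrm{OPT}+4\nu-4m\sigma^2-\xi .$$

Substituting into (7) proves the claim.

*Part (b).* Apply Theorem 1 to $w_a=\hat c(y_a)$ and $w'_a=\hat c(x_a)$. Since $Q(w')\le Q(w)$, we have $\mathbb E\Gamma\le2B$. Jensen's inequality finishes the proof.

*Part (c).* Take $w'_a=c(x_a)$ instead. Both assignments have values in one set of at most $2K$ points. Apply Theorem 1 to the class of such sets, for which $\mathbb E\Gamma\le B+2(\mathrm{OPT}_K-\mathrm{OPT}_{2K})$.

Part (d) uses a standard symmetrization, stated so that it also serves Theorem 5.

**Lemma 1.** Assume Laplace noise and $|x_a|\le R$, and let $(N'_a)$ be an independent copy of $(N_a)$. Let $\tilde C$ be a random set of at most $K$ points, depending only on $(N_a)$ and independent randomness, whose points have norm at most $5(R+2\max_a|N_a|)$. For a random vector $V$ with $\mathbb E|V|\le4\lambda\sqrt T$, put $\varphi^V_C(x)=\mathbb E_V\varphi_C(x+V)$. Then, for $t\in\{1,2\}$,

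$$\Big|\mathbb E\operatorname{avg}\big[\varphi^V_{\tilde C}(x_a+tN_a)-\varphi^V_{\tilde C}(x_a+tN'_a)\big]\Big|\le\xi_n .$$

*Proof.* Denote the bracket, for a general set $C$, by $v_a(C)$. Put

$$L=5\big(R+2\max_a\max\{|N_a|,|N_a'|\}\big)+4\lambda\sqrt T .$$

In each coordinate, the largest of the $2n$ noise magnitudes has second moment $O(\lambda^2\ln^2(3n))$. Hence $\mathbb EL^2=O(\rho^2)$.

Swapping $N_a$ and $N'_a$ preserves $L$ and the joint law, and negates $v_a$. The quantity to be bounded is therefore at most $\mathbb E\sup_C\operatorname{avg}s_av_a(C)$. Here the $s_a$ are independent uniform signs, and $C$ ranges over sets of at most $K$ points in the ball of radius $L$.

Condition on the noise. The ball has an $(L/n)$-net of size at most $(3n)^T$. Rounding the centers to this net changes each $v_a$ by at most $8L^2/n$. Also $|v_a|\le4L|N_a-N'_a|$, because $\varphi_C$ is $2L$-Lipschitz.

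Massart's lemma [18] states that $\mathbb E\max_v\sum_as_av_a\le\max_v|v|\sqrt{2\ln M}$ over any $M$ vectors. The conditional expectation is thus at most

$$\frac{8L^2}{n}+\frac{4L}{n}\Big(\sum_a|N_a-N_a'|^2\Big)^{1/2}\sqrt{2KT\ln(3n)} .$$

The Cauchy–Schwarz inequality and $\mathbb E|N_a-N_a'|^2\le4T\lambda^2$ give the claim. ∎

*Part (d).* Let $\tilde C$ minimize $F_Z$, with its centers in the convex hull of $Z$. Let $Z'$ be an independent copy of $Z$. Then $\xi\le\mathbb E[F_{Z'}(\tilde C)-F_Z(\tilde C)]$. Lemma 1 with $t=2$ and $V=0$ bounds this by $\xi_n$. ∎

### D. Proof for Theorem 4

We perturb the points $e_i+e_j$ used in the hardness reduction of [19], and certify optimality with the facility location dual [20].

*Step 1: the distribution.* Let $k=\min\{K,T\}$, so that $m/2\le k-1$ and $k\le2m$. Choose a rational $\omega\in[\omega_0/2,\omega_0]$, where

$$\omega_0=\min\Big\{\frac{\lambda}{48r},\ \frac1{800m}\Big\}.$$

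For $t\in\{2\omega,4\omega\}$, take the following weighted points:

- *heavy* points $e_i$ of weight $1$, for $i\le k$;
- *light* points $x_{ij}=e_i+e_j+t(e_i-e_j)$ of weight $\omega$, for distinct $i,j\le k$;
- $K-k$ nonnegative *remote* points of weight $1/K$, the same for both values of $t$, each at distance more than $2\sqrt K+2$ from all other points.

Let $S_i$ consist of $e_i$ and the points $x_{ij}$ with $j\ne i$. Let each remote point form its own cluster.

Put $b=(k-1)\omega\le1/400$, and note that $kt\le1/100$. The mean $c_i$ of $S_i$ has $i$-th coordinate $1+bt/(1+b)$. Its other coordinates among the first $k$ equal $\omega(1-t)/(1+b)$. Let $\gamma\in[0.99,1.01]$ be the difference of these two values. Then

$$c_i-c_j=\gamma(e_i-e_j),\qquad|x_{ji}-c_i|^2=|x_{ij}-c_i|^2+4\gamma t .$$

Both $x_{ij}-c_i$ and $x_{ji}-c_i$ lie within $2t+\omega\sqrt k\le0.03/\sqrt k$ of $e_j$. Consequently, for every $v$,

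$$\sum_{j\ne i}\big(\langle x_{ij}-c_i,v\rangle^2+\langle x_{ji}-c_i,v\rangle^2\big)\le2.2|v|^2 . \tag{9}$$

*Step 2: this clustering is optimal for both values of $t$.* Write $\omega_x$ for the weight of $x$. Set $\alpha_x=1/4$ on heavy points, and $\alpha_x=|x_{ij}-c_i|^2+2\gamma t\le1.1$ on light points. By symmetry,

$$f=\sum_{x\in S_i}\omega_x(\alpha_x-|x-c_i|^2)$$

does not depend on $i$, and it lies in $[0.24,0.26]$. Set $\alpha_x=Kf$ on remote points. Define

$$\psi(z)=\sum_x\omega_x(\alpha_x-|x-z|^2)_+ .$$

If $\psi\le f$ everywhere, then any set $C$ of at most $K$ centers has weighted cost at least

$$\sum_x\omega_x\alpha_x-\sum_{z\in C}\psi(z)\ge\sum_x\omega_x\alpha_x-Kf .$$

The right side is the cost of our clustering, so it suffices to prove $\psi\le f$. Call $x$ *active* if its term in $\psi(z)$ is positive. There are three cases.

*A remote point is active.* Then no other point is active, and $\psi(z)\le f$.

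*Only light points are active.* Three light points with pairwise disjoint index pairs are orthogonal and have squared norms at least $2$. Their mean squared distance to $z$ is at least $4/3>1.1$, so they cannot all be active. Hence at most four indices meet all active pairs, and at most $8(k-1)$ light points are active. Thus $\psi(z)\le8.8b<f$.

*A heavy point $e_i$ is active.* Then $|z-e_i|<1/2$. The only other points that can be active are the $x_{ij}$ and $x_{ji}$, because $\sqrt2-\frac12>\frac12$ and $(\sqrt3-\frac12)^2>1.1$. With $z=c_i+v$,

$$
\begin{aligned}
\psi(z)=f-(1+b)|v|^2&+\omega\sum_{j\ne i}\big(|v|^2-2\langle x_{ij}-c_i,v\rangle-2\gamma t\big)_+\\
&+\omega\sum_{j\ne i}\big(2\langle x_{ji}-c_i,v\rangle-|v|^2-2\gamma t\big)_+ .
\end{aligned}
$$

Use $(2|s|-2\gamma t)_+\le s^2/(2\gamma t)$, then (9) and $t\ge2\omega$:

$$\psi(z)\le f-|v|^2+\frac{2.2\,\omega}{2\gamma t}|v|^2\le f .$$

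*Step 3: labels.* Take $t=4\omega$, normalize the weights, and scale all points by $h=\sqrt2r/\gamma\in[r,1.5r]$. The radius is now $r$. The weights are rational, so infinitely many $n$ realize this distribution. The total weight before normalization is at most $2k$, so light consumers form a fraction

$$\ell\ge(k-1)\omega/2\ge m\omega/4 .$$

Match the consumers at $x_{ij}$ with those at $x_{ji}$. In each couple, let an independent fair coin decide who has which profile. The two profiles are at $\ell_1$ distance $16\omega h\le\lambda/2\le\Delta\lfloor1/\epsilon\rfloor$. Flipping one coin therefore takes at most $2\lfloor1/\epsilon\rfloor$ neighbor steps, and changes output probabilities by a factor at most $e^2$.

Given the output, each side of each coin thus has probability at least $p=1/(1+e^2)$. The two profiles in a couple have different labels, so the expected mislabeled fraction is at least $p\ell$. Some outcome of the coins attains at least this average, which proves (a).

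*Step 4: cost.* Call an assignment *tied* if $x_{ij}$ and $x_{ji}$ always share a center. Before scaling, raising $t$ from $2\omega$ to $4\omega$ changes the cost of assigning $x_{ij}$ to a point $z$ by

$$\text{constant}-4\omega\langle e_i-e_j,z\rangle .$$

The inner products cancel for a tied assignment. For the optimal assignment at $t=2\omega$, each of them is at least $0.99$. By Step 2, no tied assignment beats this assignment at $t=2\omega$. Hence, in the scaled distribution with $t=4\omega$, every tied assignment to at most $K$ centers costs at least

$$\mathrm{OPT}+3\omega h^2\ell .$$

Now condition on the mechanism's output, and let $C$ be its set of centers. Both orders of a couple $x,x'$ have probability at least $p$. The conditional expected cost of the couple is therefore at least

$$2p\min_{z\in C}\big(|x-z|^2+|x'-z|^2\big)+(1-2p)\big(\operatorname{dist}(x,C)^2+\operatorname{dist}(x',C)^2\big).$$

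Every other consumer costs at least its squared distance to $C$. Summing gives

$$\mathbb EQ(w)\ge\mathrm{OPT}+6p\,\omega h^2\ell\ge\mathrm{OPT}+p\,m\omega^2r^2 .$$

The choice of $\omega$ proves (b). ∎

### E. Proof for Theorem 5

The claims about running time, distances and $F_Y$ hold by construction.

Fix a finite set $C$, and put $w=c(y_a)$ and $l(x)=2\langle w,x\rangle-|w|^2$. Using the two centers $w$ and $c(x_a)$ in the definition of $\varphi_C$ gives

$$\varphi_C(x_a+g)\ge l(x_a)+2\langle w,g\rangle+2\langle c(x_a)-w,g\rangle_+ .$$

Also $l(x_a)=2l(y_a)-l(z_a)\ge2\varphi_C(y_a)-\varphi_C(z_a)$. Averaging over $g\sim\mathcal N(0,8\lambda^2I)$ yields

$$\frac{4\lambda}{\sqrt\pi}|c(x_a)-c(y_a)|\le\mathbb E_g\varphi_C(x_a+g)+\varphi_C(z_a)-2\varphi_C(y_a). \tag{10}$$

We apply this with $C=\hat C$. Put $R_Y=R+\max_a|N_a|$. The set $\hat C$ has diameter at most $2R_Y$, and $F_Y(\hat C)\le F_Y(C_0)\le4R_Y^2$. Its points therefore have norm at most $5R_Y$. Since $\mathbb E|V|^2=16T\lambda^2$, Lemma 1 applies.

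Average (10) over $a$ and take expectations. By Lemma 1, replacing $z_a$ by $x_a+2N'_a$ costs at most $\xi_n$. Given $\hat C$, convexity bounds the expectation of each of the first two terms by $\mathbb E\varphi^V_{\hat C}(x_a+N'_a)$. By Lemma 1 again, replacing $x_a+N'_a$ by $y_a$ in both terms costs at most $2\xi_n$. Thus

$$\frac{4\lambda}{\sqrt\pi}\,\mathbb E\operatorname{avg}|\hat c(x_a)-\hat c(y_a)|\le2\,\mathbb E\operatorname{avg}\big[\varphi^V_{\hat C}(y_a)-\varphi_{\hat C}(y_a)\big]+3\xi_n . \tag{11}$$

By (5), applied to the dataset $Y$, the average on the right is at most

$$16m\lambda^2+F_Y(\hat C)-\mathbb E_VF_Y(\hat C-PV).$$

At step $j$, the difference $F_Y(C_j)-\mathbb E_VF_Y(C_j-PV)$ is at most the conditional expected decrease of $F_Y$. The decreases sum to at most $F_Y(C_0)$. At the uniform step $J$, the expected difference is therefore at most $F_Y(C_0)/\tau\le\lambda^2$.

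The right side of (11) is thus at most $34m\lambda^2+3\xi_n$. Dividing by $4\lambda/\sqrt\pi$ proves the theorem. ∎
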